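# A Short Convergence Proof for Stochastic Subgradient Projection with Weight-Balancing over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the weight-balancing stochastic subgradient projection algorithm of Zhu, Xie, Zhang, Zheng, Xing, and Wu. Their three convergence theorems are false as printed: they fail for three agents whose network alternates between two strongly connected graphs. We prove corrected versions of all three from a single one-step inequality, with no products of mixing matrices and no separate consensus estimate. We obtain almost sure convergence, the rate $O(1/\Gamma)$ for strongly convex costs, and the rate $O(\ln\Gamma/\sqrt\Gamma)$ for convex costs, where $\Gamma$ counts iterations. For nondegenerate weights, the condition that we add on the graphs is necessary as well as sufficient. When push-sum replaces weight-balancing, the same proof covers every sequence of strongly connected graphs.

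## 1. Introduction

In distributed constrained optimization, a network of agents minimizes a sum of private convex costs over a common feasible set. Such problems occur in learning, estimation, and resource allocation. A standard method lets each agent average with its neighbors, take a noisy subgradient step, and project. Ram, Nedić, and Veeravalli [2] analyzed it for doubly stochastic averaging matrices.

On a directed graph, such matrices are not readily available. One remedy is push-sum [3, 4]. Another, due to Makhdoumi and Ozdaglar [5], is to learn balancing weights for a fixed graph while optimizing. Zhu et al. [1] added constraints, noise, and time-varying graphs to the latter method. Their Theorems 6, 7, and 8 assert almost sure convergence and the rates $O(\ln\Gamma/\Gamma)$ and $O(\ln\Gamma/\sqrt\Gamma)$.

**These theorems cannot be proved exactly as printed, because they are false.** Lemma 9 of [1] applies a fixed-graph estimate from [5] to switching graphs, on which the weights need not become balanced. In addition, the noise needs a second moment bound, which the proof in [1] uses although only a first moment is assumed. Finally, the distance in Theorem 7 of [1] must be squared. We give a counterexample for each point.

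Our aim is a simple proof of the corrected theorems. The analyses in [1, 2, 4–6] first bound the disagreement between agents through products of mixing matrices. They then insert the resulting convolution sums into a descent inequality. The most direct analysis that we know, by Wu et al. [7] for a fixed undirected graph, still solves a separate disagreement recursion and estimates a convolution under a regularity condition on the step-sizes.

We remove this stage. If the estimates have diameter $D$, averaging lowers the sum of their squared distances to a minimizer by a multiple of $D^2$. In a step of size $\alpha$, disagreement costs only a multiple of $\alpha D$. Completing the square leaves $O(\alpha^2)$, as in the one-agent method. The same square absorbs the imbalance of the weights, because the imbalances sum to zero.

Several ingredients are known. The quadratic decrease under averaging is the Lyapunov approach to consensus [8, 9], and our Lemma 11 is a variant of [10, Lemma 4.2]. One-step Lyapunov arguments for smooth gradient tracking appear in [10, 11]. The linearly weighted summation for strongly convex costs comes from [12] and is also used in [1]. The rate $O(1/\Gamma)$ is known for related methods [6, 7], and failure under switching is known for row-stochastic methods [13]. Our contributions are as follows.

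- (i) We derive all three convergence results from two short lemmas. The only convergence theorem quoted in this derivation is that of Robbins and Siegmund, which is already used for one agent.
- (ii) We remove the logarithm from the strongly convex rate of [1], and we drop the monotonicity of the step-sizes.
- (iii) For nondegenerate weights, we determine exactly which graph sequences the algorithm can handle. For the remaining sequences, our proof applies to a push-sum variant.

*Organization.* Section 2 describes the setting, and Section 3 states the results. Section 4 contains the proofs, Section 5 gives the counterexamples, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal U}$ for projection onto $\mathcal U$, and $\mathbf 1$ for the all-ones vector. Sums over agents run from $1$ to $N$.

## 2. Problem Setup, Algorithm Description, and Assumptions

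At round $\tau\ge0$, the $N\ge2$ agents communicate over a directed graph $\mathcal G(\tau)$ without loops. Agent $i$ has in-neighbor set $\mathcal N_i(\tau)$ and out-degree $d_i(\tau)$. The problem is

$$\text{minimize}\quad g(u)=\sum_i g_i(u)\quad\text{over }u\in\mathcal U\subseteq\mathbb R^n. \tag{1}$$

Its optimal value is $g^*$ and its solution set is $\mathcal U^*$. Starting from $u_i(0)\in\mathcal U$, the algorithm of [1] computes

$$\begin{aligned}
v_i(\tau)&=\bigl(1-w_i(\tau)d_i(\tau)\bigr)u_i(\tau)+\sum_{j\in\mathcal N_i(\tau)}w_j(\tau)u_j(\tau),\\
u_i(\tau+1)&=\Pi_{\mathcal U}\bigl[v_i(\tau)-\alpha(\tau)s_i(\tau)\bigr].
\end{aligned}\tag{2}$$

Here $\alpha(\tau)>0$, and $s_i(\tau)=\nabla g_i(u_i(\tau))+\epsilon_i(\tau)$ is a subgradient plus noise. The weights start positive and follow

$$w_i(\tau+1)=\frac12w_i(\tau)+\frac1{2d_i(\tau)}\sum_{j\in\mathcal N_i(\tau)}w_j(\tau). \tag{3}$$

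The graphs, weights, step-sizes, and initial estimates are deterministic.

*Definition 1* (imbalance). The imbalance at agent $i$ and the total imbalance are

$$b_i(\tau)=\sum_{j\in\mathcal N_i(\tau)}w_j(\tau)-d_i(\tau)w_i(\tau),\qquad \beta(\tau)=\sum_i|b_i(\tau)|. \tag{4}$$

A weight vector *balances* a graph if all its imbalances on that graph vanish.

Write the first line of (2) as $v_i=\sum_jW_{ij}u_j$. Each column of $W=W(\tau)$ sums to $1$, and row $i$ sums to $1+b_i$. In particular, $\sum_ib_i=0$.

*Assumption 2.* Every $\mathcal G(\tau)$ is strongly connected.

*Assumption 3.* The set $\mathcal U$ is closed and convex, and $\mathcal U^*\neq\emptyset$. There are $L_i>0$ and $\sigma_i\ge0$ such that, for all $u,v\in\mathcal U$,

$$g_i(u)\ge g_i(v)+\nabla g_i(v)^\top(u-v)+\frac{\sigma_i}2\|u-v\|^2,\qquad \|\nabla g_i(v)\|\le L_i. \tag{5}$$

In particular, $g_i$ is convex and $L_i$-Lipschitz on $\mathcal U$.

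*Assumption 4.* Let $\mathcal F_\tau$ be the history before the noise of round $\tau$ is drawn. Then $\mathbb E[\epsilon_i(\tau)\mid\mathcal F_\tau]=0$ and $\mathbb E[\|\epsilon_i(\tau)\|^2\mid\mathcal F_\tau]\le\nu_i^2$.

*Assumption 5.* There are $\eta>0$ and $B\ge0$ such that, for all $i$ and $\tau$:

- (a) $w_i(\tau)\ge\eta$ and $1-w_i(\tau)d_i(\tau)\ge\eta$;
- (b) $\beta(\tau)\le B/(\tau+1)$.

Assumptions 2 and 3 are those of [1]. Assumption 4 supplies the second moment used in equation (41) there, and it does not require independence.

Assumption 5 is not stated in [1]. Part (a) is the usual nondegeneracy condition, obtained in [5] by choosing small initial weights. Some such condition is needed, since two agents with unit weights and zero costs merely swap their estimates forever. Part (b) is weaker than what Lemma 9 of [1] asserts. That lemma would give $W(\tau)\cdots W(0)\mathbf 1=\mathbf 1+O(\lambda^\tau)$ with $\lambda<1$, and comparing consecutive rounds would give $\beta(\tau)=O(\lambda^\tau)$.

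## 3. Main Results

Theorems 6–8 carry the numbers of their counterparts in [1]. They hold for any weights satisfying Assumption 5, whether or not these come from (3). Thus they also cover arbitrary switching if nondegenerate balancing weights are supplied at each round.

**Theorem 6.** *Suppose that Assumptions 2–5 hold, $\sum_\tau\alpha(\tau)=\infty$, and $\sum_\tau\alpha(\tau)^2<\infty$. With probability 1, all the sequences $u_i(\tau)$ generated by (2) converge to a common point of $\mathcal U^*$.*

To state the rates, put

$$L=\sum_iL_i,\quad \sigma=\sum_i\sigma_i,\quad M=\sum_i(L_i^2+\nu_i^2),\quad \gamma=\frac{\eta}{4N},\quad K=\frac{M+16L^2}{\gamma}. \tag{6}$$

We use the same time averages as [1]:

$$\hat u_i(\Gamma)=\frac{\sum_{\tau=1}^\Gamma(\tau-1)u_i(\tau)}{\Gamma(\Gamma-1)/2},\qquad
\tilde u_i(\Gamma)=\frac{\sum_{\tau=0}^\Gamma\alpha(\tau)u_i(\tau)}{\sum_{\tau=0}^\Gamma\alpha(\tau)}. \tag{7}$$

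**Theorem 7.** *Suppose that Assumptions 2–5 hold and $\alpha(\tau)=\mu/(\tau+1)$ with $\mu\sigma/N\ge4$. Let $u^*$ be the minimizer, and put $A=K\mu^2+4B^2(\|u^*\|+2L/\sigma)^2/\gamma$. For every $i$ and $\Gamma\ge2$,*

$$\mathbb E\bigl[g(\hat u_i(\Gamma))-g^*\bigr]\le\frac{2A}{\mu(\Gamma-1)},\qquad
\mathbb E\sum_j\|u_j(\Gamma)-u^*\|^2\le\frac A\Gamma. \tag{8}$$

**Theorem 8.** *Suppose that Assumptions 2–5 hold and $\alpha(\tau)=1/\sqrt{\tau+1}$. For every $i$, $u^*\in\mathcal U^*$, and $\Gamma\ge1$,*

$$\mathbb E\bigl[g(\tilde u_i(\Gamma))-g^*\bigr]\le e^{16B^2/\gamma}\,
\frac{\sum_j\|u_j(0)-u^*\|^2+\|u^*\|^2+K\bigl(1+\ln(\Gamma+1)\bigr)}{2\sqrt{\Gamma+1}}. \tag{9}$$

*The rate $O(\ln\Gamma/\sqrt\Gamma)$ also holds for $\hat u_i(\Gamma)$.*

Bounds (12) and (13) of [1] contain an unspecified constant $C$. Once the distance in the former is squared, they follow from (8) and (9) with $C$ depending on the problem data. Example 17 shows that this dependence cannot be avoided in general.

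The next result shows that, given Assumption 5(a), part (b) costs no generality for rule (3). Call a graph sequence *eventually compatible* if one positive vector balances $\mathcal G(\tau)$ for all large $\tau$. Fixed strongly connected graphs are examples, as are sequences in which each agent's in-degree always equals its out-degree. We use the test problem

$$\mathcal U=\mathbb R,\qquad g_i(u)=|u-1|,\qquad \epsilon_i(\tau)=0. \tag{10}$$

**Proposition 9.** *Let Assumption 2 hold, and let the weights follow (3).*

- *(a) If the graphs are eventually compatible, Assumption 5(b) holds. Assumption 5(a) then holds for all sufficiently small positive initial weights.*
- *(b) Suppose that $\|w(\tau)\|$ is bounded above and away from zero. If all estimates converge to $1$ on problem (10), for some initial estimates and some step-sizes tending to zero, then the graphs are eventually compatible.*

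Thus, under rule (3) and Assumption 5(a), the conclusion of Theorem 6 holds for all admissible problems if and only if Assumption 5(b) holds.

To handle all graph sequences, we change the algorithm. Let $y_i(0)=1$. Put $F_{ij}(\tau)=y_j(\tau)/(1+d_j(\tau))$ for $j\in\mathcal N_i(\tau)\cup\{i\}$, and $F_{ij}(\tau)=0$ otherwise. Update

$$y_i(\tau+1)=\sum_jF_{ij}(\tau),\qquad
u_i(\tau+1)=\Pi_{\mathcal U}\left[\frac{\sum_jF_{ij}(\tau)u_j(\tau)-\alpha(\tau)s_i(\tau)}{y_i(\tau+1)}\right]. \tag{11}$$

As before, each agent knows its out-degree and broadcasts one vector and one scalar. This is a projected push-sum method, and we do not claim the design as new. See [14, 15] for constrained push-sum, and [6] for the use of the $y_i$ as Lyapunov weights.

**Theorem 10.** *Under Assumptions 2–4 alone, the conclusions of Theorems 6–8 hold for (11), with $B=0$ and $\eta=N^{-N}$. In (8), the $j$th squared distance carries the factor $y_j(\Gamma)\ge\eta$.*

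## 4. Analysis of Convergence Results

We begin with the gain from one round of averaging.

**Lemma 11.** *Let $F$ be a nonnegative $N\times N$ matrix with row sums $r_i$ and column sums $c_j$. Suppose that $F_{ij}\ge\eta>0$ whenever $j=i$ or $j\to i$ is an edge of a given strongly connected graph. Let $x_1,\dots,x_N\in\mathbb R^n$ have diameter $D$, and put $p_i=r_i^{-1}\sum_jF_{ij}x_j$. Then*

$$\sum_ir_i\|p_i\|^2\le\sum_jc_j\|x_j\|^2-\frac{\eta}{2N}D^2. \tag{12}$$

*Proof.* Expanding the squares gives

$$\sum_jc_j\|x_j\|^2-\sum_ir_i\|p_i\|^2=\sum_{i,j}F_{ij}\|x_j-p_i\|^2 .$$

Take a simple directed path $i_0\to\dots\to i_m$ with $\|x_{i_0}-x_{i_m}\|=D$. The polygonal line $x_{i_0},p_{i_1},x_{i_1},\dots,p_{i_m},x_{i_m}$ has fewer than $2N$ segments and length at least $D$. By Cauchy–Schwarz, its squared segment lengths add up to at least $D^2/(2N)$. They occur as distinct terms on the right, each with coefficient at least $\eta$. ∎

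Fix $z\in\mathcal U^*$. At each round, define

$$V=\sum_i\|u_i-z\|^2,\quad \Delta=\max_i g(u_i)-g^*,\quad D=\max_{i,j}\|u_i-u_j\|,\quad R=\max_i\|u_i\|. \tag{13}$$

Quantities written without a time argument refer to round $\tau$.

**Lemma 12** (one-step inequality). *Under Assumptions 2–4 and 5(a),*

$$\mathbb E[V(\tau+1)\mid\mathcal F_\tau]\le V-2\alpha\Delta-\gamma D^2+K\alpha^2+\frac4\gamma\beta^2R^2. \tag{14}$$

*Proof.* Projection does not increase the distance to $z$, and the noise is centered. Hence

$$\mathbb E[V(\tau+1)\mid\mathcal F_\tau]\le\sum_i\|v_i-z\|^2-2\alpha\sum_i\nabla g_i(u_i)^\top(v_i-z)+M\alpha^2. \tag{15}$$

Apply Lemma 11 with $F=W$ and $x_j=u_j$. Then $c_j=1$, $r_i=1+b_i$, and $v_i=r_ip_i$, where $p_i$ lies in the convex hull of the estimates. Since $\sum_iv_i=\sum_iu_i$,

$$\begin{aligned}
\sum_i\|v_i-z\|^2-V&=\sum_ir_i^2\|p_i\|^2-\sum_j\|u_j\|^2\\
&\le-2\gamma D^2+\sum_i(b_i+b_i^2)\|p_i\|^2\\
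&\le-2\gamma D^2+2\beta RD+\beta^2R^2.
\end{aligned}\tag{16}$$

The last step uses $\sum_ib_i=0$ and $\bigl|\|p_i\|^2-\|p_1\|^2\bigr|\le2RD$.

Next, $\|v_i-u_i\|=\|p_i-u_i+b_ip_i\|\le D+\beta R$. Let $k$ attain the maximum in $\Delta$. By (5) and the bound $g_i(u_i)\ge g_i(u_k)-L_iD$,

$$\sum_i\nabla g_i(u_i)^\top(v_i-z)\ge\sum_i\bigl(g_i(u_i)-g_i(z)\bigr)-L(D+\beta R)\ge\Delta-L(2D+\beta R). \tag{17}$$

Insert (16) and (17) into (15), and put $h=\beta R+2\alpha L$:

$$\mathbb E[V(\tau+1)\mid\mathcal F_\tau]\le V-2\alpha\Delta+M\alpha^2-2\gamma D^2+2hD+h^2.$$

Now use $2hD\le\gamma D^2+h^2/\gamma$, $h^2\le2\beta^2R^2+8\alpha^2L^2$, and $\gamma\le1$. ∎

From here, the proofs follow the one-agent case. Put $Y=V+\|z\|^2$ and $a=8\beta^2/\gamma$. Since $R^2\le2Y$, inequality (14) and Assumption 5(b) give

$$\mathbb E[Y(\tau+1)\mid\mathcal F_\tau]\le(1+a)Y-2\alpha\Delta-\gamma D^2+K\alpha^2,\qquad \sum_\tau a(\tau)\le\frac{16B^2}\gamma. \tag{18}$$

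By induction, every $Y(\tau)$ is integrable. We use the following classical result.

**Lemma 13** (Robbins and Siegmund [16]). *Let $Y_\tau,Z_\tau$ be nonnegative, integrable, and $\mathcal F_\tau$-measurable. Let $a_\tau,c_\tau$ be summable sequences of nonnegative numbers. If $\mathbb E[Y_{\tau+1}\mid\mathcal F_\tau]\le(1+a_\tau)Y_\tau-Z_\tau+c_\tau$ for all $\tau$, then almost surely $Y_\tau$ has a finite limit and $\sum_\tau Z_\tau<\infty$.*

*Proof of Theorem 6.* Apply Lemma 13 to (18) for each $z$ in a countable dense subset $S$ of $\mathcal U^*$. Almost surely, $V$ converges for every $z\in S$, $\sum_\tau\alpha\Delta<\infty$, and $D\to0$. Fix such an outcome. Since $\sqrt{V/N}$ is within $D$ of each $\|u_i-z\|$, these distances converge too.

The estimates are therefore bounded. Also $\liminf\Delta=0$, because $\sum_\tau\alpha=\infty$. Along a subsequence, all estimates thus tend to one point $u^*\in\mathcal U^*$. It follows that $\|u_i(\tau)-z\|\to\|u^*-z\|$ for every $z\in S$, so

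$$\limsup_{\tau\to\infty}\|u_i(\tau)-u^*\|\le2\|u^*-z\|.$$

Let $z\to u^*$ within $S$. ∎

*Proof of Theorem 7.* Take $z=u^*$. The function $g$ is $\sigma$-strongly convex and $L$-Lipschitz on $\mathcal U$, and $u^*$ minimizes it there. Hence

$$\frac\sigma2\|u-u^*\|^2\le g(u)-g^*\le L\|u-u^*\|\qquad(u\in\mathcal U).$$

This gives $R\le\|u^*\|+2L/\sigma$ and $\alpha\Delta\ge\alpha\sigma V/(2N)\ge2V/(\tau+1)$. Apply the latter bound to half of the term $2\alpha\Delta$ in (14):

$$\mathbb EV(\tau+1)\le\frac{\tau-1}{\tau+1}\,\mathbb EV(\tau)-\frac{\mu}{\tau+1}\,\mathbb E\Delta(\tau)+\frac A{(\tau+1)^2}.$$

Multiplying by $\tau(\tau+1)$ and summing over $1\le\tau\le T$ yields

$$T(T+1)\,\mathbb EV(T+1)+\mu\sum_{\tau=1}^T\tau\,\mathbb E\Delta(\tau)\le AT.$$

The choice $T=\Gamma-1$ gives the second bound in (8). The choice $T=\Gamma$ and the convexity of $g$ give the first. ∎

*Proof of Theorem 8.* Take $z=u^*$ and take expectations in (18). Divide by $\prod_{t=0}^\tau(1+a(t))$, which lies in $[1,e^{16B^2/\gamma}]$. The resulting inequalities telescope to

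$$2\sum_{\tau=0}^\Gamma\alpha(\tau)\,\mathbb E\Delta(\tau)\le e^{16B^2/\gamma}\Bigl(Y(0)+K\sum_{\tau=0}^\Gamma\alpha(\tau)^2\Bigr).$$

Since $\sum_{\tau=0}^\Gamma\alpha(\tau)\ge\sqrt{\Gamma+1}$ and $\sum_{\tau=0}^\Gamma\alpha(\tau)^2\le1+\ln(\Gamma+1)$, convexity gives (9). The rate for $\hat u_i$ follows because $\tau-1\le\Gamma^{3/2}\alpha(\tau)$ for $1\le\tau\le\Gamma$. ∎

This proves the three convergence theorems. The remaining two proofs concern their scope and share one observation. Suppose that nonnegative numbers satisfy $x_i(t+1)\ge\theta x_j(t)$ for all $t\ge\tau$ and $j\in\mathcal N_i(t)\cup\{i\}$. Then

$$\min_ix_i(\tau+N-1)\ge\theta^{N-1}\max_ix_i(\tau). \tag{19}$$

Indeed, by strong connectivity, the nonempty set $\{i:x_i(\tau+k)\ge\theta^k\max_jx_j(\tau)\}$ grows strictly with $k$ until it contains all agents.

*Proof of Proposition 9.* (a) Let $\pi$ be the common balancing vector, and put $x_i=w_i/\pi_i$. For large $\tau$, rule (3) reads

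$$x_i(\tau+1)=\frac12x_i(\tau)+\sum_{j\in\mathcal N_i(\tau)}\frac{\pi_j}{2d_i(\tau)\pi_i}\,x_j(\tau).$$

This is a convex combination whose coefficients are at least some fixed $\theta>0$. Thus $\min_ix_i$ does not decrease and $\max_ix_i$ does not increase. By (19), applied to $x_i(\cdot)-\min_jx_j(\tau)$, their difference contracts by a factor of at most $1-\theta^{N-1}$ every $N-1$ rounds. Hence $w(\tau)$ converges geometrically to a positive multiple of $\pi$, and $\beta(\tau)$ decays geometrically.

In particular, the weights are bounded above and away from zero. Rule (3) is linear with nonnegative coefficients, so sufficiently small initial weights ensure $w_id_i\le1/2$ at all rounds.

(b) Let $u$, $s$, and $b$ denote the vectors of the agents' scalar values. The matrices $W(\tau)$ and the subgradients are bounded, so

$$b(\tau)=W(\tau)\bigl(\mathbf 1-u(\tau)\bigr)+\bigl(u(\tau+1)-\mathbf 1\bigr)+\alpha(\tau)s(\tau)\longrightarrow0.$$

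By (3), $w_i(\tau+1)-w_i(\tau)=b_i(\tau)/(2d_i(\tau))$ also tends to zero.

A vector $w$ balances a graph exactly when $(d_iw_i)_i$ is invariant for its simple random walk. An irreducible finite Markov chain has a one-dimensional space of invariant vectors, spanned by a positive one. So the balancing vectors of $\mathcal G(\tau)$ form a line $\ell(\tau)$ spanned by a positive vector.

There are finitely many graphs on $N$ agents. The two limits above therefore show that the distances from $w(\tau)$ to both $\ell(\tau)$ and $\ell(\tau+1)$ tend to zero. Only finitely many lines occur, and $\|w(\tau)\|$ stays away from zero. Hence $\ell(\tau+1)=\ell(\tau)$ for all large $\tau$. ∎

*Proof of Theorem 10.* The matrix $F(\tau)$ has column sums $y_j(\tau)$ and row sums $y_i(\tau+1)$, so $\sum_iy_i=N$ at every round. We have $y_i(\tau)\ge N^{1-N}$. For $\tau\ge N-1$ this follows from (19) with $\theta=1/N$, and for smaller $\tau$ from $y_i(\tau)\ge N^{-\tau}$. Thus Lemma 11 applies with $\eta=N^{-N}$.

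Redefine $V=\sum_iy_i\|u_i-z\|^2$ and $v_i=\sum_jF_{ij}u_j/y_i(\tau+1)$. In place of (15), we obtain

$$\mathbb E[V(\tau+1)\mid\mathcal F_\tau]\le\sum_iy_i(\tau+1)\|v_i-z\|^2-2\alpha\sum_i\nabla g_i(u_i)^\top(v_i-z)+\frac M\eta\alpha^2.$$

Lemma 11 with $x_j=u_j-z$ bounds the first sum by $V-2\gamma D^2$. Since $\|v_i-u_i\|\le D$, inequality (17) holds with $\beta=0$. Using $4\alpha LD\le\gamma D^2+4\alpha^2L^2/\gamma$ and $\eta\ge\gamma$, we get (14) with $\beta=0$, and hence (18) with $a=0$.

Beyond these inequalities, the proofs of Theorems 6–8 need only that $V/N$ is a convex combination of the numbers $\|u_i-z\|^2$. This remains true. ∎

## 5. Counterexamples

The following examples satisfy the hypotheses printed in [1].

*Example 14* (switching prevents convergence). Let $N=3$. At even rounds, use the edges

$$1\to2,\qquad1\to3,\qquad2\to3,\qquad3\to1.$$

At odd rounds, exchange the labels $2$ and $3$. Both graphs are strongly connected and have out-degrees $(2,1,1)$. Their balancing lines are spanned by $(1,1,2)$ and $(1,2,1)$, so the sequence is not eventually compatible.

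Rule (3) conserves $2w_1+w_2+w_3$, so Proposition 9(b) applies. On problem (10), the estimates do not all converge to the minimizer, whatever the positive initial weights, initial estimates, and vanishing step-sizes. The same argument works for $\mathcal U=[0,2]$ and $g_i(u)=(u-1)^2/2$, because convergence to $1$ would eventually make the projection inactive. This refutes Theorems 6 and 7 of [1].

Time averaging does not help. In problem (10), take $\alpha(\tau)=1/\sqrt{\tau+1}$ and $w(0)=(1,3,2)/10$. The weights alternate between this vector and $(1,2,3)/10$, so Assumption 5(a) holds. Let $x(\tau)$ be $u(\tau)$ with coordinates $2$ and $3$ exchanged at odd rounds. At every round,

$$\begin{aligned}
x_1(\tau+1)&=0.8\,x_1(\tau)+0.2\,x_3(\tau)+O(\alpha(\tau)),\\
x_3(\tau+1)&=0.1\,x_1(\tau)+0.7\,x_2(\tau)+O(\alpha(\tau)).
\end{aligned}$$

Since $W$ does not increase the $1$-norm, $x(\tau)=O(\sqrt{\tau+1})$. Summation by parts then gives $\sum_{\tau\le\Gamma}\alpha(\tau)(x(\tau+1)-x(\tau))=O(\ln\Gamma)$. Averaging the two recursions with weights $\alpha(\tau)$ yields $\tilde x_3=\tilde x_1+o(1)$ and $\tilde x_2=\frac97\tilde x_1+o(1)$. Therefore

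$$\tilde u_2(\Gamma)+\tilde u_3(\Gamma)=\frac{16}7\,\tilde u_1(\Gamma)+o(1),$$

and the three averages cannot all tend to $1$. The same relation holds for $\hat u_i$, where the errors total $O(\Gamma^{3/2})$ and the normalization has order $\Gamma^2$. This refutes Theorem 8 of [1].

The remaining examples use two agents joined in both directions. Unless stated otherwise, $w_1=w_2=1/2$ and $u(0)=0$.

*Example 15* (a first moment is insufficient). Let $\mathcal U=\mathbb R$, $g_i(u)=|u|$, and $q_\tau=2^{-\tau-3}$. Choose independent errors, with $\epsilon_i(\tau)=2(1-q_\tau)/q_\tau$ with probability $q_\tau$ and $\epsilon_i(\tau)=-2$ otherwise. They are centered, and $\mathbb E|\epsilon_i(\tau)|\le4$.

With probability at least $1/2$, every error equals $-2$. Then $s_i\le-1$ throughout, and $u_i(\tau)\ge\sum_{t<\tau}\alpha(t)\to\infty$. So Theorems 6 and 8 of [1] fail under the first moment hypothesis even on a fixed graph.

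*Example 16* (the distance must be squared). Let $\mathcal U=[-1,1]$, $g_i(u)=u^2/2$, and $\mu=4$. Let the errors be independent uniform signs. For $\tau\ge7$ we have $\alpha\le1/2$, so the point being projected is a convex combination of $u_1$, $u_2$, and $-\epsilon_i$. Hence $X=u_1+u_2$ satisfies

$$X(\tau+1)=(1-\alpha)X-\alpha(\epsilon_1+\epsilon_2).$$

For $\Gamma\ge14$, at least $\Gamma-1$ signs are drawn in rounds $\Gamma/2\le\tau<\Gamma$. Each enters $X(\Gamma)$ with a coefficient of magnitude at least $4e^{-8}/\Gamma$. Their total contribution $Z$ is symmetric and independent of $X(\Gamma)-Z$, so $\mathbb E|X(\Gamma)|\ge\mathbb E|Z|$.

Khintchine's inequality states that $\mathbb E|\sum_kc_k\xi_k|\ge(\sum_kc_k^2/3)^{1/2}$ for independent uniform signs $\xi_k$. It gives $\mathbb E(|u_1(\Gamma)|+|u_2(\Gamma)|)\ge c/\sqrt\Gamma$ for some $c>0$. This contradicts the unsquared $O(\ln\Gamma/\Gamma)$ bound in [1].

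*Example 17* (the constants depend on the problem). Let $\mathcal U=(-\infty,m]$ with $m\ge2$, $g_i(u)=-u$, $u(0)=(m,m)$, and $w(0)=(1/4,3/4)$. Use no noise and $\alpha(\tau)=1/\sqrt{\tau+1}$. Then $u(1)=(m,m/2+1)$, and both weights equal $1/2$ from round $1$ on. Thus $u_2(\tau)\le3m/4+2\sqrt\tau$ for $\tau\ge1$, and

$$g(\tilde u_2(\Gamma))-g^*\ge m/4-4\sqrt\Gamma\qquad(\Gamma\ge3).$$

If $C$ and $\lambda$ depended only on the graphs and weights, bound (13) of [1] would be $12Cm/((1-\lambda)\sqrt{\Gamma+1})$ plus terms independent of $m$. Fixing a large $\Gamma$ and letting $m\to\infty$ gives a contradiction.

## 6. Conclusion

The decrease produced by one round of averaging controls both the disagreement between agents and the imbalance of their weights. This gives one inequality from which almost sure convergence and both rates follow. The theorems of [1] require correction, and for nondegenerate weights our corrected versions cover every graph sequence on which the algorithm converges for all admissible problems. We have not classified its behavior when Assumption 5(a) fails. The push-sum variant needs no assumption on weights and converges, by the same argument, on all sequences of strongly connected graphs.
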